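\documentclass[10pt,reqno]{amsart}

\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title[Coulomb control by two alternating charges]{Coulomb control of polygonal linkages\\ by two alternating charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A planar $n$-bar polygonal linkage without collinear configurations
is considered. Its vertices carry point charges, and it follows the
gradient flow of the Coulomb potential in an analytic metric. The
two charges at the ends of one bar may depend on time and take
arbitrary real values; the others are positive constants. It is
proved that, for every $n\ge4$ and generic constant charges, any
configuration, convex or not, can be stably held to any prescribed
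accuracy by changing the two charges periodically, without feedback.
One variable charge never suffices for this. For generic sidelengths
and generic friction in the joints, any periodic motion can be
imposed in the same sense. A frictionless linkage controlled by a
single charge is also treated.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
Khimshiashvili, Panina and Siersma \cite{kps} proposed to control
the shape of a polygonal linkage by charging its vertices. Some
charges are fixed, and the others are tuned so that the desired
shape minimizes the Coulomb potential. They showed that one charge
controls the convex quadrilaterals. They also showed how to start
from an unknown configuration: one value of the charge resets the
quadrilateral, and a second value brings it to the target. Together
with Zolotov \cite{kpsz} they controlled convex pentagons by two
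charges at non-adjacent vertices. Both papers note that adjacent
vertices do not work, and both suggest, by a count of dimensions,
that $n$ bars call for $n-3$ controlling charges. Non-convex shapes
are reached in \cite{ps} with the help of auxiliary bars.

The count of dimensions concerns charges which eventually stay
constant. The reset, on the other hand, already uses the order in
which the values are applied. This leads to the question of the
present paper, which we have not found in the literature.

\smallskip
\emph{How many controlling charges are needed to hold a linkage in a
prescribed shape, if they may vary periodically in time and the
linkage is not observed?}
\smallskip

If an arbitrarily small vibration around the target is tolerated,
and the controlling charges may be large and of either sign, the
generic answer is two, whatever the number of bars. The two charges
sit at adjacent vertices, and the target may be non-convex or
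self-intersecting. The reason is that the potential felt by a single
vertex has only one local minimum on the moduli space, and this
minimum is a triangle. Controllability and stability can be checked
at this triangle and then transported elsewhere.

Our general tools are classical \cite{as}. Stabilization by periodic
forcing is known as vibrational control \cite{mee}, and following a
path by means of Lie brackets goes back to \cite{hh}. Spreading
controllability from the critical points of a function is in the
spirit of \cite{ls}, and Lemma \ref{LemmaCyclic} is a version of
structural controllability \cite{lin}, \cite{cm}. Orbits of gradient
fields on the configuration space of a robot arm were studied in
\cite{hau}. Recurrence was used in \cite{sar} to control chains of
particles on a line by one or two external forces.

\subsection*{Definitions and results}
Let $L$ be a linkage with vertices $p_0,\dots,p_{n-1}$, $n\ge4$, and
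sidelengths $l_j=|p_jp_{j+1}|$ (indices are taken modulo $n$). We
always assume that $L$ has planar configurations and that
\emph{none of them lies on a line}. Then the \textit{moduli space}
$M=M(L)$ of planar configurations modulo all isometries is a closed
analytic manifold of dimension $d=n-3$ (see \cite{F}). By $M^*$ we
denote the set of configurations whose vertices are pairwise
distinct.

We put \textit{controlling charges} $s$ at $p_0$ and $t$ at $p_1$,
and \textit{fixed charges} $q_j>0$ at the other vertices. With
$x_{ij}=|p_ip_j|$, the Coulomb potential equals, up to a constant,
$U+sV+tW$, where
$$
V=\sum_{j=2}^{n-2}\frac{q_j}{x_{0j}},\qquad
W=\sum_{j=3}^{n-1}\frac{q_j}{x_{1j}},
$$
and $U$ is the sum of $q_iq_j/x_{ij}$ over the diagonals joining two
fixed charges.

Friction is described by an analytic Riemannian metric $g$ on $M$,
which also serves to measure distances and volumes. The linkage
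moves in $M^*$ according to
\begin{equation}\label{flow}
\frac{dP}{d\tau}=Z+s(\tau)X+t(\tau)Y,\qquad
X=-\nabla V,\quad Y=-\nabla W,\quad Z=-\nabla U.
\end{equation}
We shall pay special attention to the metrics
\begin{equation}\label{metric}
g=g_0+\sum_i\beta_i\,d\theta_i^2,\qquad \beta_i>0.
\end{equation}
Here $\theta_i$ is the turning angle at $p_i$, the number $\beta_i$
is the \textit{friction in the $i$th joint}, and $g_0$ is any
analytic positive semidefinite form (for instance, zero or the drag
of a surrounding fluid).

A \textit{signal} is a piecewise constant function
$(s(\tau),t(\tau))$ with values in $\R^2$. For a periodic signal, a
solution of (\ref{flow}) with the same period is called
\textit{stable} if the derivative of the period map has spectral
radius less than one. We say that $P\in M$ \textit{can be held} if,
for each $\varepsilon>0$, some periodic signal has a stable periodic
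solution which stays within $\varepsilon$ of $P$. The word
\textit{generic} means ``outside a proper algebraic subset'', which
may depend on the data chosen before.

In Section \ref{SecRegular} we define \textit{regular} triples
$(L,q,g)$ by the non-vanishing of finitely many determinants at one
explicit configuration. The \textbf{main results} are as follows.

\begin{enumerate}
\item For any $L$ and $g$, generic fixed charges give a regular
triple. For any $L$ and any fixed charges (say, all equal to $+1$),
so does generic friction in the joints (Proposition
\ref{PrpRegular}).

\item For a regular triple, every configuration can be held. If,
moreover, neighbouring bars have different lengths, one and the same
signal works for all initial configurations outside a set of
arbitrarily small volume (Theorem \ref{ThmHold}).

\item If only one charge varies and all others are positive, there
is always an open set of configurations which cannot be held
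(Proposition \ref{PrpOne}).

\item For any fixed charges, generic sidelengths and generic
friction in the joints, every periodic motion is uniformly
approximated by stable periodic solutions (Theorem \ref{ThmMotion}).

\item Let $g$ describe inertia instead of friction, let the triple
be regular, and let neighbouring bars have different lengths. Fix a
generic $t>0$. Then, by switching $s$ between any two positive
values, one can move the linkage exactly, from rest to rest, between
any two configurations from a set of full measure (Theorem
\ref{ThmInertia}).
\end{enumerate}

\section{The potential of a single vertex}

The function $V$ is analytic on the set $M_0\supset M^*$ of
configurations in which no other vertex coincides with $p_0$. Its
sublevel sets are compact.

Put $p_0$ at the origin. Let $r_j=|p_j|$, and let $\varphi_j$ be the
oriented angle from $p_j$ to $p_{j+1}$, $1\le j\le n-2$. Note that
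$r_1$ and $r_{n-1}$ are constant.

Fix $C\in M_0$. The bar $p_jp_{j+1}$, $1\le j\le n-2$, is called
\textit{radial} if $\sin\varphi_j=0$ at $C$. The non-radial bars cut
the sequence $p_1,\dots,p_{n-1}$ into \textit{blocks}, each lying on
a line through the origin. Since $C$ is not collinear, there are at
least two blocks. All but the first and the last are called
\textit{inner}.

Orient the line of each block and let $z_j=\pm r_j$ be the
coordinate of $p_j$ on it. Near $C$ we define $z_j=\pm r_j$ with the
same sign. For a radial bar, put $\psi_j=\varphi_j-\varphi_j(C)$.
For an inner block $B$, let $\rho_B$ be the increment of $z$ at its
first vertex. Finally, define the following numbers at $C$:
$$
f_i=\frac{q_iz_i}{|z_i|^3},\qquad
\kappa_j=\frac{F_j}{1/z_j-1/z_{j+1}}\quad\hbox{for a radial bar }p_jp_{j+1}.
$$
Here $F_j=\sum_{i>j}f_i$ in the first block and in the inner blocks,
and $F_j=-\sum_{i\le j}f_i$ in the last one; the sums are taken
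within the block.

\begin{lemma}\label{LemmaExpansion}
The functions $\psi_j$ and $\rho_B$ are local coordinates at $C$.
For charges of arbitrary signs we have, up to terms of order three,
$$
V=V(C)-\sum_B\rho_B\sum_{i\in B}f_i
+\sum_B\rho_B^2\sum_{i\in B}\frac{q_i}{r_i^3}
+\frac12\sum_j\kappa_j\psi_j^2 .
$$
In particular, $C$ is critical if and only if $\sum_{i\in B}f_i=0$
for each inner block $B$.
\end{lemma}

Proof. Near $C$ the moduli space is given by the equations
$$r_j^2+r_{j+1}^2-2r_jr_{j+1}\cos\varphi_j=l_j^2,\qquad 1\le j\le n-2.$$
For a non-radial bar the equation just determines $\varphi_j$. For a
radial bar it reads
$$(z_{j+1}-z_j)^2+2z_jz_{j+1}(1-\cos\psi_j)=l_j^2$$
and can be solved for either of $z_j$, $z_{j+1}$. Up to terms of
order three, the increment of $z_{j+1}-z_j$ is
$-\frac12\psi_j^2/(1/z_j-1/z_{j+1})$. We solve these equations
successively, starting from $p_{n-1}$ in the last block and from the
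first vertex in each other block, and substitute the result in
$V=\sum q_i/|z_i|$. \qed

\medskip

The point half the perimeter away from $p_0$ along the linkage is
not a vertex, since otherwise $L$ would have a collinear
configuration. So it lies inside a bar $p_kp_{k+1}$, where
$1\le k\le n-2$. This is the only $k$ for which the numbers
$$l_0+\dots+l_{k-1},\qquad l_k,\qquad l_{k+1}+\dots+l_{n-1}$$
satisfy the triangle inequalities. Denote by $\Delta\in M^*$ the
triangular configuration with corners $p_0,p_k,p_{k+1}$ and all
other vertices aligned.

\begin{prp}\label{PrpCritical}
The function $V$ has finitely many critical points on $M_0$. The
triangle $\Delta$ is a non-degenerate minimum. At each other
critical point the Hessian has a negative eigenvalue.
\end{prp}

Proof. Fix the blocks and the differences $z_{j+1}-z_j=\pm l_j$
inside them. This leaves finitely many possibilities for the first
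and the last block, and determines each inner block up to a shift.
Between its poles, $\sum_{i\in B}f_i$ is a strictly decreasing
function of the shift. So at a critical point there are finitely
many possibilities for the $r_j$, and hence for the $\varphi_j$.

Let $C$ be critical with all $\kappa_j\ge0$. Take the first block or
an inner one, with last vertex $p_m$, and orient its line so that
$z_m>0$. Let $p_j$, $j<m$, belong to this block, and suppose that
$z_{j+1},\dots,z_m$ are positive. Then $F_j>0$, so
$1/z_j>1/z_{j+1}$, that is, $0<z_j<z_{j+1}$. By descending
induction, the coordinates in the block are positive and increasing.
For an inner block this contradicts $\sum f_i=0$. So there are only
two blocks, and the first is stretched along a ray from $p_0$. By
symmetry, so is the last. Therefore $C=\Delta$. Conversely, $\Delta$
has no inner blocks, and all its $\kappa_j$ are positive. \qed

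\medskip

At $\Delta$ the coordinates are $\psi_j$, $j\ne k$, and
$\Hess V=\sum\kappa_j\,d\psi_j^2$. The formulas for $F_j$ are
triangular, so the linear map
$(q_2,\dots,q_{n-2})\mapsto(\kappa_j)$ is invertible. The vector
$\partial/\partial\psi_j$ is the infinitesimal rotation of
$p_{j+1},\dots,p_{n-1}$ about $p_0$. Choosing the orientation so
that $0<\varphi_k<\pi$, we get, for $1\le a<b\le n-1$,
\begin{equation}\label{rotation}
\frac{\partial x_{ab}}{\partial\psi_j}(\Delta)=
\begin{cases}
r_ar_b\sin\varphi_k/x_{ab}&\hbox{if }a\le j<b\hbox{ and }a\le k<b,\\
0&\hbox{otherwise.}
\end{cases}
\end{equation}

By Proposition \ref{PrpCritical}, each forward trajectory of $X$ in
$M_0$ converges to a critical point. Let $\mathcal B$ be the set of
configurations whose trajectories converge to $\Delta$. Let
$\mathcal B^*\subset\mathcal B$ consist of those whose forward
trajectories, in addition, stay in $M^*$.

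\begin{lemma}\label{LemmaBasin}
The set $\mathcal B\cap M^*$ has full measure in $M$. If
neighbouring bars have different lengths, then $M\setminus M^*$ has
codimension at least two, $M^*$ is connected, and $\mathcal B^*$ has
full measure.
\end{lemma}

Proof. A coincidence of two vertices splits the polygon into two
closed polygons, with $m$ and $n-m$ sides, which can rotate with
respect to each other. For $m\ge3$ the shapes of an $m$-gon form a
semialgebraic set of dimension at most $m-3$. A $2$-gon has one
shape and requires two equal neighbouring bars. The two parts cannot
both be $2$-gons, since $L$ has no collinear configurations. So
$M\setminus M^*$ has dimension at most $d-1$, and at most $d-2$ if
neighbouring lengths differ.

At a critical point other than $\Delta$ the local centre-stable
manifold of $X$ has positive codimension. Every trajectory
converging to this point eventually lies in it \cite[Theorem
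III.7]{shub}. Hence $\mathcal B$ has full measure.

Each component of $M_0$ contains a local minimum of $V$, so $M_0$ is
connected. It remains to note that a semialgebraic set of
codimension two does not disconnect $M_0$, and that the trajectories
meeting it fill a set of measure zero. \qed

\section{Regular charged linkages}\label{SecRegular}

Let $A$ and $G$ be symmetric bilinear forms on a $d$-dimensional
real space $\mathcal T$, with $A$ non-degenerate. Put $S=A^{-1}G$. A
covector $c$ is \textit{cyclic} for the pair $(A,G)$ if
$$\det(c,\,cS,\,\dots,\,cS^{d-1})\ne0.$$
This is the \textit{Kalman determinant}. If both forms are
non-degenerate, their order does not affect cyclicity. If $A$ is
positive definite, cyclicity means that $S$ has simple eigenvalues
and $c$ vanishes on none of its eigenvectors.

For a collection of signs $\sigma=(\sigma_3,\dots,\sigma_{n-1})$ put
$$W^\sigma=\sum_{j=3}^{n-1}\frac{\sigma_jq_j}{x_{1j}},\qquad
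Y^\sigma=-\nabla W^\sigma.$$
The signs will be needed for analytic continuation through
collisions. We call $(L,q,g)$ \textit{regular} if, at the point
$\Delta$, each covector $dW^\sigma$ is cyclic for $(g,\Hess V)$.

\begin{ex}
Take the equilateral pentagon with unit sides, fixed charges $+1$
and $g=\sum d\theta_i^2$. Here $k=2$, and at $\Delta$
$$\Hess V=\tfrac12(d\psi_1^2+d\psi_3^2),\qquad
g=6\,d\psi_1^2+2\,d\psi_1d\psi_3+6\,d\psi_3^2.$$
The eigenvalues are simple, with eigenvectors $(1,\pm1)$. By
(\ref{rotation}), $dW^\sigma$ is a non-zero multiple of
$2(2/3)^{3/2}d\psi_1\pm8(d\psi_1+d\psi_3)$. So this triple is
regular.
\end{ex}

\begin{lemma}\label{LemmaCyclic}
Let $A$ be non-degenerate, let $\mu_1,\dots,\mu_m$ span
$\mathcal T^*$, and let $c\in\mathcal T^*$. Then either $c$ is
cyclic for $(A,\sum\beta_i\mu_i^2)$ for generic $\beta\in\R^m$, or
there is a partition $I\sqcup J$ of the indices such that
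$$\mathcal T^*=\langle\mu_i\rangle_{i\in I}\oplus\langle\mu_j\rangle_{j\in J},
\qquad \langle\mu_i\rangle_{i\in I}\ne0,\qquad
c\in\langle\mu_j\rangle_{j\in J}.$$
\end{lemma}

Proof. Put $w_i=A^{-1}\mu_i$ and $a_{ij}=\mu_i(w_j)=A(w_i,w_j)$, so
that $Sv=\sum\beta_i\mu_i(v)w_i$. Assume that the Kalman determinant
vanishes identically. Over the field $\R(\beta)$, the common kernel
$\mathcal N$ of all the covectors $cS^\nu$ is then a non-zero
invariant subspace. Hence
$$\chi(\lambda):=\det(\lambda-S)=\chi'(\lambda)\chi''(\lambda),$$
where $\chi'$ is the characteristic polynomial of $S$ on
$\mathcal N$. Both factors are monic in $\lambda$. By the Gauss
lemma they lie in $\R[\beta,\lambda]$, and they are homogeneous
because $\chi$ is.

The polynomial $\chi(1)=\det(\delta_{ij}-\beta_ia_{ij})$ has degree
at most one in each $\beta_i$. So no $\beta_i$ occurs in both
factors. Let $I$ index the variables which occur in $\chi'$, and $J$
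the others. Both $\chi'(1)$ and $\chi''(1)$ have constant term $1$.
Thus, for $i\in I$ and $j\in J$, the coefficient of
$\beta_i\beta_j$ in $\chi(1)$ is the product of the coefficients of
$\beta_i$ and $\beta_j$:
$$a_{ii}a_{jj}-a_{ij}^2=a_{ii}a_{jj}.$$
Therefore the spaces $\mathcal T_I=\langle w_i\rangle_{i\in I}$ and
$\mathcal T_J=\langle w_j\rangle_{j\in J}$ are $A$-orthogonal. They
span $\mathcal T$, so $\mathcal T=\mathcal T_I\oplus\mathcal T_J$.
Both are invariant under $S$, which gives $\chi=\chi_I\chi_J$. Here
$\chi_I$ involves no $\beta_j$ with $j\in J$, and $\chi_J$ involves
no $\beta_i$ with $i\in I$.

Since $\sum\mu_i^2$ is positive definite, $\lambda$ does not divide
$\chi$. So each irreducible factor of $\chi$ involves some
$\beta_i$. By unique factorization $\chi'=\chi_I$, and this
polynomial is coprime to $\chi_J$. It follows that $\mathcal N$ lies
in $\ker\chi_I(S)=\mathcal T_I\otimes\R(\beta)$ and has the same
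dimension. Thus $\mathcal T_I\ne0$, and $c$ belongs to its
annihilator $\langle\mu_j\rangle_{j\in J}$. \qed

\begin{lemma}\label{LemmaFriction}
Let $C\in M^*$ be a non-degenerate critical point of $V$ at which
neither of the lines $p_{n-2}p_{n-1}$ and $p_{n-1}p_0$ contains
$p_1$. For the metric (\ref{metric}) with generic $\beta$, each
$dW^\sigma$ is cyclic for $(g,\Hess V)$ at $C$.
\end{lemma}

Proof. Apply Lemma \ref{LemmaExpansion} to $W^\sigma$, with $p_1$ in
the role of $p_0$. The vertex $p_{n-1}$ is an inner block by itself,
so $c=dW^\sigma(C)\ne0$.

Take $A=\Hess V$ and $G=g$. The homogeneous part of degree
$d(d-1)/2$ in $\beta$ of the Kalman determinant does not depend on
$g_0$, so we may assume $g_0=0$. The covectors $\mu_i=d\theta_i$
identify the tangent space with
$$\mathcal T=\Big\{v\in\R^n:\ \sum v_i=0,\ \sum v_ip_i=0\Big\}.$$
Since $c\ne0$, the second alternative of Lemma \ref{LemmaCyclic}
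would give
$\mathcal T=(\mathcal T\cap\R^I)\oplus(\mathcal T\cap\R^J)$ with
both summands non-zero. Now
$\dim(\mathcal T\cap\R^I)=|I|-\operatorname{rk}I$, where
$\operatorname{rk}I$ is the rank of the vectors $(1,p_i)\in\R^3$,
$i\in I$. Hence $\operatorname{rk}I+\operatorname{rk}J=3$, and one
of the two sets has rank at most one. As the vertices are distinct,
this set has at most one element. So its summand is zero, a
contradiction. \qed

\begin{prp}\label{PrpRegular}
The triple $(L,q,g)$ is regular in each of the following cases:
\begin{enumerate}
\item $L$ and $g$ are arbitrary, and $q$ is generic;
\item $L$, $q$ and $g_0$ are arbitrary, and $g$ is the metric
(\ref{metric}) with generic $\beta$.
\end{enumerate}
\end{prp}

Proof. (1) By (\ref{rotation}), the covector $c=d(1/x_{1,n-1})$ at
$\Delta$ is a non-zero multiple of $\sum d\psi_j$. Apply Lemma
\ref{LemmaCyclic} with $A=g$, $\mu_j=d\psi_j$ and $\kappa_j$ in
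place of $\beta_j$. The second alternative is impossible, so $c$ is
cyclic for $(g,\Hess V)$ for generic $q_2,\dots,q_{n-2}$.

The charge $q_{n-1}$ does not enter $V$. Hence the Kalman
determinant of $dW^\sigma$ is a polynomial in $q$ in which the
coefficient of $q_{n-1}^d$ is, up to sign, the Kalman determinant of
$c$. So this polynomial is non-zero.

(2) The triangle $\Delta$ satisfies the assumptions of Lemma
\ref{LemmaFriction}. \qed

\section{Coulomb control of arbitrary configurations}

Denote by $e^{\tau R}$ the flow of a vector field $R$. A
\textit{word} in a family of fields is a finite composition of their
flows, with times of either sign. The \textit{track} of a point is
the broken trajectory which it follows under the word, and its
\textit{orbit} is the set of its images under all words. We use the
following facts \cite[Chapter 5]{as}.

\begin{itemize}
\item (Orbit theorem.) Orbits are immersed submanifolds, and all
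fields of the Lie algebra generated by the family are tangent to
them. Hence each trajectory of such a field lies in one orbit. For
analytic fields, the values of this Lie algebra fill the tangent
spaces of the orbits.
\item (Chow--Rashevskii theorem.) If this Lie algebra spans all
tangent spaces of a connected open set, then any two points of the
set are joined by a track lying in it.
\end{itemize}

In this section words are formed from $X$ and $Y$, and tracks lie in
$M^*$. A word can be imitated by \textit{pulses}. Indeed, the signal
$s=\pm N$, $t=0$ of duration $a/N$ produces the map
$e^{a(\pm X+Z/N)}$, and similarly for $Y$. As $N\to\infty$, the
composition of these maps tends to the word in the $C^1$ sense on
compact subsets of its domain. The tracks converge as well, and the
total duration tends to zero.

Let $\mathfrak g^\sigma$ be the Lie algebra generated by $X$ and
$Y^\sigma$. Consider two properties of a point $P\in M^*$:
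\begin{itemize}
\item[(a)] the values at $P$ of the fields of $\mathfrak g^\sigma$
span $T_PM$;
\item[(b)] some $R\in\mathfrak g^\sigma$ vanishes at $P$, and all
eigenvalues of $DR(P)$ have negative real parts.
\end{itemize}
When $\sigma$ is not mentioned, all signs are $+$ and we write
$\mathfrak g$. A point with both properties is called \textit{good}.

\begin{lemma}\label{LemmaTransport}
The following holds for each of the properties (a) and (b).
\begin{enumerate}
\item For fixed $\sigma$, the property is preserved along
trajectories of $X$ and of $Y^\sigma$ in $M^*$, in both directions.
\item Let $P$ and $P'=e^{TX}P$ lie in $M^*$, the trajectory between
them being allowed to leave $M^*$ within $M_0$. If $P'$ has the
property for all $\sigma$, then $P$ has it.
\end{enumerate}
\end{lemma}

Proof. (1) We omit $\sigma$. Let $\mathcal J_P$ be the space of
$1$-jets at $P$ of the fields of $\mathfrak g$. For
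$R\in\mathfrak g$, let $j(\tau)$ be the $1$-jet at $P$ of the
pull-back of $R$ by $e^{\tau X}$. This function is analytic as long
as the trajectory stays in $M^*$. Its derivatives at $0$ are the
jets of the fields $\operatorname{ad}_X^\nu R$, so
$j(\tau)\in\mathcal J_P$. Thus the pull-back maps
$\mathcal J_{e^{\tau X}P}$ into $\mathcal J_P$, and both properties
pass from $e^{\tau X}P$ to $P$. This works for either sign of
$\tau$, and for $Y$ as well.

(2) The functions $x_{1i}^2$ are analytic on $M$, and the rule
$d(1/x)=-\frac12x^{-3}d(x^2)$ is the same for $x$ and $-x$. Hence
any iterated bracket $R$ of $X$ and $Y$, together with its first
derivatives, is a polynomial in the $1/x_{1i}$ with coefficients
analytic on $M_0$. Replacing $x_{1i}$ by $\sigma_ix_{1i}$ gives the
same bracket $R^\sigma$ of $X$ and $Y^\sigma$.

Along the trajectory, $x_{1i}^2$ is a non-negative analytic function
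of $\tau\in[0,T]$, positive at both ends. Its zeros have even order,
so it has an analytic square root which is positive at $0$. At $T$
this root equals $\sigma_ix_{1i}(P')$ for some sign $\sigma_i$.
Substituting these roots for $x_{1i}$, we continue $j(\tau)$ to a
meromorphic function on $[0,T]$. Its values lie in $\mathcal J_P$
near $0$, hence everywhere. Its value at $T$ is the pull-back of the
jet of $R^\sigma$ at $P'$. Since $\sigma$ does not depend on $R$, we
conclude as in (1). \qed

\begin{prp}\label{PrpGood}
For a regular triple, all points of $\mathcal B\cap M^*$ are good.
\end{prp}

Proof. At a critical point of $V$ we have $X=0$ and $DX=-S$, where
$S=g^{-1}\Hess V$ is self-adjoint. So at this point
\begin{equation}\label{ad}
\operatorname{ad}_X^\nu Y^\sigma=S^\nu Y^\sigma,\qquad \nu=0,1,\dots
\end{equation}
These vectors span the tangent space if $dW^\sigma$ is cyclic. Thus
$\Delta$ has property (a) for all $\sigma$. It has property (b) with
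$R=X$. Property (a) is open, so by the Chow--Rashevskii theorem and
Lemma \ref{LemmaTransport}(1), all points near $\Delta$ have both
properties for all $\sigma$. Now apply Lemma
\ref{LemmaTransport}(2). \qed

\medskip

Property (b) allows us to reproduce the attraction to $\Delta$
without leaving a small neighbourhood of the target.

\begin{lemma}\label{LemmaContract}
Let $P$ be good, let $O\subset M^*$ be an open neighbourhood of $P$,
and let $\eta>0$. There is a word $w$ such that $w(P)=P$, the track
of $P$ lies in $O$, and $\|Dw(P)\|<\eta$.
\end{lemma}

Proof. Every vector field on $O$ lifts to the bundle of frames over
$O$: the lifted flow is the differential of the original one.
Lifting preserves brackets. So the lift of the field $R$ from (b)
belongs to the Lie algebra generated by the lifts of $X$ and $Y$.
Its trajectory through a frame $e$ at $P$ is $\exp(\tau DR(P))e$. By
the orbit theorem, for each $\tau$ some word in the lifted fields
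takes $e$ to this frame. The same word in $X$ and $Y$ fixes $P$, has
its track in $O$, and has derivative $\exp(\tau DR(P))$. Take $\tau$
large. \qed

\begin{prp}\label{PrpLoop}
Let $\gamma:\R\to M^*$ be a continuous $T$-periodic path consisting
of good points, and let $\varepsilon>0$. There are a $T$-periodic
signal and a neighbourhood $D$ of $\gamma(0)$ such that every
solution starting in $D$ stays within $\varepsilon$ of
$\gamma(\tau)$ for all $\tau\ge0$. One of these solutions is
periodic and stable, and all the others converge to it.
\end{prp}

Proof. Property (a) holds in a neighbourhood of the path. Take a
fine subdivision $0=\tau_0<\dots<\tau_m=T$. Then for each $i$ there
is a connected open set $O_i$ in this neighbourhood, of diameter
less than $\varepsilon$, which contains both
$\gamma([\tau_{i-1},\tau_i])$ and the trajectory of $Z$ of duration
$\tau_i-\tau_{i-1}$ starting at $\gamma(\tau_{i-1})$. By the
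Chow--Rashevskii theorem, some word $w_i$ takes the end of this
trajectory to $\gamma(\tau_i)$ along a track in $O_i$. The map
$$\Phi=w_m\circ e^{(\tau_m-\tau_{m-1})Z}\circ\dots\circ
w_1\circ e^{(\tau_1-\tau_0)Z}$$
fixes $P=\gamma(0)$. Appending to $w_m$ a word from Lemma
\ref{LemmaContract} with $O=O_m$, we achieve $\|D\Phi(P)\|<1/4$ in a
fixed chart. Let $D$ be a closed ball in this chart centred at $P$,
so small that $\|D\Phi\|<1/3$ on $D$ and that the $i$th part of the
track of each point of $D$ still lies in $O_i$.

Now imitate $w_i$ by pulses of height $N$ at the end of the interval
$[\tau_{i-1},\tau_i]$, and put $s=t=0$ during the rest of it. For
large $N$, the solutions starting in $D$ lie in $O_i$ during this
interval, and the period map is $C^1$-close to $\Phi$ on $D$. So it
is a contraction of $D$ into itself. Its fixed point gives the
periodic solution. \qed

\begin{thm}\label{ThmHold}
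Let $(L,q,g)$ be regular.
\begin{enumerate}
\item Every configuration $P\in M(L)$ can be held by the two charges
$s$ and $t$.
\item Assume also that neighbouring bars have different lengths. For
any $P$ and any $\varepsilon,\delta>0$ there is a signal, periodic
after the time $\delta$, with the following property. All solutions
starting outside a set of volume less than $\delta$ stay within
$\varepsilon$ of $P$ for $\tau\ge\delta$ and converge to one stable
periodic solution.
\end{enumerate}
\end{thm}

Proof. (1) By Lemma \ref{LemmaBasin} there is
$P'\in\mathcal B\cap M^*$ within $\varepsilon/2$ of $P$. It is good
by Proposition \ref{PrpGood}. Apply Proposition \ref{PrpLoop} to the
constant path $P'$, with accuracy $\varepsilon/2$.

(2) Now we can take $P'\in\mathcal B^*$. Some word $w$ takes
$\Delta$ to $P'$: first go to a nearby point of the forward
trajectory of $P'$, and then follow this trajectory backwards. The
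word $w$ maps a neighbourhood $O$ of $\Delta$ into the interior of
the set $D$ from Proposition \ref{PrpLoop}.

Choose a compact set $Q\subset\mathcal B^*$ whose complement has
volume less than $\delta$. Since $\Delta$ is asymptotically stable,
$e^{aX}Q\subset O$ for some $a>0$. Sufficiently high pulses
imitating $w\circ e^{aX}$ bring $Q$ into $D$ in time less than
$\delta$. After that we switch on the periodic signal. \qed

\medskip

The proof extends the navigating algorithm of \cite{kps} as follows.

\begin{alg}
Suppose that the assumptions of Theorem \ref{ThmHold}(2) hold, and
that the unknown initial configuration lies in $Q$.
\begin{enumerate}
\item Give $p_0$ a large positive charge. The linkage comes close to
the triangle $\Delta$.
\item Apply the pulses imitating $w$. The linkage comes close to the
target.
\item Repeat the signal of Proposition \ref{PrpLoop} periodically.
\end{enumerate}
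\end{alg}

The number two cannot be lowered. Since any vertex may be called
$p_0$, it suffices to freeze $t$.

\begin{prp}\label{PrpOne}
For any $(L,q,g)$ and any constant $t>0$, there is a non-empty open
subset of $M^*$ which contains no stable periodic solution, whatever
the periodic function $s(\tau)$.
\end{prp}

Proof. Put $Z'=Z+tY$. By (\ref{rotation}), all partial derivatives
of $U+tW$ at $\Delta$ are negative. So $Z'(\Delta)\ne0$.

Let $d\ge2$. Near its non-degenerate zero $\Delta$ the field $X$
takes all directions, so $X$ and $Z'$ are independent at some point.
Near that point there is a function $h$ with $Xh=0$ and $Z'h>0$. It
increases along every solution, so there are no periodic solutions
there.

Let $d=1$, and write $Z'=fX$ in a punctured neighbourhood of
$\Delta$. On one side of $\Delta$ the function $f$ tends to
$+\infty$, and $X$ points towards $\Delta$. So $Xf>0$ on some
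interval. In a coordinate $y$ on this interval with
$X=\partial/\partial y$, the equation is $\dot y=f(y)+s(\tau)$ with
$f'>0$. The multiplier $\exp\int f'\,d\tau$ of any periodic solution
exceeds one. \qed

\begin{rem}
The assumption on the lengths in Theorem \ref{ThmHold}(2) cannot be
omitted. An equilateral polygon cannot change its turning number
without a collision of vertices. So no signal leads from a
neighbourhood of the pentagram to the regular pentagon, although
each of them can be held.
\end{rem}

\begin{rem}
High pulses are unavoidable. Suppose that $P\in M^*$ can be held by
signals bounded independently of $\varepsilon$. Averaging
(\ref{flow}) over a period in a chart and letting $\varepsilon\to0$,
we get $Z+\bar sX+\bar tY=0$ at $P$ for some $\bar s,\bar t$. So $P$
is already an equilibrium for constant charges.
\end{rem}

\section{Coulomb control of periodic motions}

To hold a configuration, a dense set of good points was enough. A
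prescribed motion may have to cross the boundary of $\mathcal B$, so
we now examine the other critical points of $V$.

\begin{lemma}\label{LemmaLengths}
Fix $q$. For generic sidelengths, every critical point of $V$ on
$M_0$ satisfies the assumptions of Lemma \ref{LemmaFriction}.
\end{lemma}

Proof. We may assume that no signed sum of a non-empty set of
sidelengths vanishes. Then the vertices of one block are distinct.

Fix a splitting into $m$ blocks and consider the critical
configurations with these blocks, for all linkages at once. They are
described by $n-1$ coordinates $z_j$ and $m-1$ angles between the
lines of consecutive blocks. Each of the $m-2$ inner blocks imposes
a non-trivial equation $\sum f_i=0$ on its own coordinates. So we
get a semialgebraic set of dimension at most $n$. Each of the
following conditions defines a subset of dimension at most $n-1$.

\begin{enumerate}
\item The Hessian is degenerate, that is, some $F_j=0$. In the first
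or the last block this is a new equation. In an inner block it
replaces one equation by two equations in disjoint sets of
variables.
\item Two blocks lie on the same line. This is an equation on the
angles. If it does not hold, all vertices are distinct, and the line
$p_{n-1}p_0$ of the last block does not contain $p_1$.
\item Condition (2) fails, but the line $p_{n-2}p_{n-1}$ contains
$p_1$. Then the last block consists of $p_{n-1}$ alone, and this
point lies on the line $p_1p_{n-2}$. The other parameters being
given, this leaves finitely many values for the last angle.
\end{enumerate}

The sidelengths of these exceptional configurations form a
semialgebraic set of dimension less than $n$. It lies in a proper
algebraic subset of $\R^n$. \qed

\begin{thm}\label{ThmMotion}
Take any positive fixed charges, generic sidelengths, and the metric
(\ref{metric}) with any $g_0$ and generic $\beta$. For each
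continuous $T$-periodic path $\gamma:\R\to M(L)$ and each
$\varepsilon>0$, some $T$-periodic signal has a stable periodic
solution which stays within $\varepsilon$ of $\gamma(\tau)$ at all
times.
\end{thm}

Proof. By Lemmas \ref{LemmaLengths} and \ref{LemmaFriction} and by
(\ref{ad}), property (a) holds for all $\sigma$ near each of the
finitely many critical points of $V$. Every trajectory of $X$ tends
to one of them. So, by Lemma \ref{LemmaTransport}(2), property (a)
holds throughout $M^*$.

We may assume that neighbouring bars have different lengths, so that
$M^*$ is connected. Then $M^*$ is the orbit of $\Delta$, and by
Lemma \ref{LemmaTransport}(1) all its points are good. Since
$M\setminus M^*$ has codimension at least two, an arbitrarily small
perturbation puts $\gamma$ in $M^*$. Apply Proposition
\ref{PrpLoop}. \qed

\section{Coulomb control without friction}

Let $g$ now be the kinetic metric, so that the kinetic energy of a
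momentum $\xi$ is $K=\frac12|\xi|^2$. For instance, point masses at
the vertices, with zero total momentum and angular momentum, define
such a metric on $M$. We keep $t>0$ constant and replace
(\ref{flow}) by the Hamiltonian system on $T^*M^*$ with Hamiltonian
$$H_s=H+sV,\qquad H=K+E,\qquad E=U+tW.$$
These flows preserve volume, so no solution is attracting. For
moving the linkage, however, one positive charge is enough.

We use the theorem of Lobry and Bonnard (see \cite[Chapter 8]{as}).
Consider a family of complete vector fields on a connected manifold.
Suppose that each of them has a dense set of recurrent points, and
that their Lie algebra spans all tangent spaces. Then any point is
taken to any other by a word with positive times.

\begin{thm}\label{ThmInertia}
Let $(L,q,g)$ be regular. For all $t>0$, with at most $n-3$
exceptions, and for any two distinct positive numbers $s_1,s_2$, the
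following holds. If $P,P'\in\mathcal B^*$, then finitely many
switches of $s$ between $s_1$ and $s_2$ take the linkage from $P$
with zero velocity exactly to $P'$ with zero velocity. If
neighbouring bars have different lengths, this applies to almost all
$P$ and $P'$.
\end{thm}

Proof. The Kalman determinant of $dE=dU+t\,dW$ at $\Delta$ is a
polynomial of degree $d$ in $t$, by regularity. We exclude its
roots. Choose coordinates $y_i$ centred at $\Delta$ such that at
this point
$$g=\sum dy_i^2,\qquad \Hess V=\sum\lambda_i\,dy_i^2,\qquad
dE=\sum c_i\,dy_i.$$
The $\lambda_i$ are positive and distinct, and all $c_i\ne0$.

The Lie algebra generated by $H_{s_1}$ and $H_{s_2}$ under the
Poisson bracket contains $H$, $V$ and $\{H,V\}=\pm\xi(X)$. The
Hamiltonian field of $\xi(X)$ is the cotangent lift $\widetilde X$
of $X$. So the algebra contains all the functions
$H^{(\nu)}=\widetilde X^\nu H=\widetilde X^\nu K+X^\nu E$. The
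linear part of $\widetilde X$ at $(\Delta,0)$ is
$\dot y_i=-\lambda_iy_i$, $\dot\xi_i=\lambda_i\xi_i$. Hence, for
$\nu\ge1$,
$$X^\nu E=\sum(-\lambda_i)^\nu c_iy_i+O(|y|^2),\qquad
\widetilde X^\nu K=\tfrac12\sum(2\lambda_i)^\nu\xi_i^2+O(|y||\xi|^2).$$
At the point $(\Delta,0)$ this gives
$$dH^{(\nu)}=\sum(-\lambda_i)^\nu c_i\,dy_i,\qquad
d\{H^{(\nu)},H\}=\pm\big((-1)^\nu-2^\nu\big)\sum\lambda_i^\nu c_i\,d\xi_i.$$
For $\nu=1,\dots,d$ these $2d$ covectors are independent, by the
Vandermonde determinant.

Therefore the orbit $\mathcal O$ of $(\Delta,0)$ under the
Hamiltonian fields of $H_{s_1}$ and $H_{s_2}$ is open. By
analyticity their Lie algebra spans all its tangent spaces. For
$P\in\mathcal B^*$, the trajectory of $\widetilde X$ through $(P,0)$
stays in $T^*M^*$ and tends to $(\Delta,0)$. It lies in one orbit,
so $(P,0)\in\mathcal O$.

All charges are positive, so $H_{s_1}$ and $H_{s_2}$ have compact
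sublevel sets in $T^*M^*$. Their flows are thus complete, and by the
Poincar\'e recurrence theorem their recurrent points are dense. It
remains to apply the theorem of Lobry and Bonnard on $\mathcal O$.
The last statement follows from Lemma \ref{LemmaBasin}. \qed

\section{Concluding remarks}

The proofs give no estimate of the height or the number of pulses.
How fast must they grow as the accuracy improves, or as $n$
increases? One would also like to know how much is saved by a third
or a fourth controlling charge.

Regularity is a sufficient condition, and we do not know whether
Theorem \ref{ThmHold} can fail without it. The first case to examine
is the equilateral $n$-gon, $n$ odd, with unit charges and equal
friction in the joints; Example 1 settles $n=5$. For even $n$ the
equilateral linkage has collinear configurations and is not covered
by our results.

Finally, one may place the linkage in $\R^3$. If the friction is
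invariant under reflections, a planar configuration stays planar
under any signal. Can two alternating charges nevertheless hold
every spatial configuration?

\end{document}
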